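\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\con}{\operatorname{con}}
\newcommand{\bits}{\operatorname{bits}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\step}[1]{\begin{center}\textbf{#1}\end{center}}

\title{Logical Expressivity of Scoring Functions\\ with Arbitrary Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Link predictors for knowledge graphs commonly encode each constant as a vector and apply a scoring function to pairs of vectors.
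Monotonic graph neural networks (GNNs) with suitable scoring functions are known to have equivalent Datalog programs, but the rule bodies of these programs never connect the two head variables.
In this paper, we determine which programs a scoring function can express when every restriction on the encoder is removed.
We prove a dichotomy for all Datalog programs with inequalities, applied once, and all finite sets of denial constraints on the data.
Either a single non-negative bilinear scoring function of constant dimension, with a polynomial-time encoder, computes the program on datasets of every size, or no encoder does so with any fixed scoring function built from arithmetic operations and the usual activation functions.
In the second case, bilinear decoders need dimension $n^{\Omega(1)}$ on datasets with $n$ constants, and arbitrary decoders need $n^{\Omega(1)}$ bits per constant.
A finite obstruction separates the two cases, and deciding whether the first holds is $\Pi_2^p$-complete.
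For inequality-free programs and cardinality constraints, we obtain a syntactic criterion.
For connected acyclic rules and functionality constraints, a monotonic max GNN with two extra input features already expresses every program that any of these models can express.
\end{abstract}

\section{Introduction}

Knowledge graphs (KGs) store information as unary and binary facts, and link prediction is the task of supplying the binary facts that a KG lacks.
A standard neural design for this task has two parts.
An \emph{encoder} assigns a vector to each constant.
A \emph{scoring function}, such as RESCAL \citep{nickel}, TransE \citep{bordes} or DistMult \citep{yang}, then decides from the vectors of $a$ and $b$ whether to predict $R(a,b)$.
The encoder may be a table of learned vectors or, as in R-GCN \citep{rgcn}, a graph neural network (GNN).

One way to explain such a model is to find \emph{faithful} rules, which derive the same facts as the model on every dataset.
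\citet{tena} obtain faithful Datalog programs with inequalities for monotonic GNNs, and \citet{walega} derive correspondences of this kind from preservation theorems.
\citet{morris} bring scoring functions into this framework.
They construct equivalent programs for monotonic max GNNs with monotonically increasing scoring functions, and for monotonic max-sum GNNs with unbounded activations and non-negative bilinear scoring functions.
All of their rules have the form $\varphi_x\land\varphi_y\to R(x,y)$, where $\varphi_x$ and $\varphi_y$ have no variable in common.
As they point out, a composition rule such as
\begin{equation}\label{eq:born}
\mathit{bornIn}(x,z)\land \mathit{cityOf}(z,y)\to \mathit{birthCountry}(x,y)
\end{equation}
can then be sound only if a sound rule of this disconnected form subsumes it.

Part of this limitation is due to the encoder, since isomorphism-invariant vectors cannot distinguish a constant from a symmetric copy of it \citep{srinivasan}.
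Random input features remove that problem.
For instance, \citet{reshuffle} use them to capture path rules with a monotonic GNN, in a dimension that depends on the KG.
However, no change to the encoder alters the fact that a prediction is made from two vectors.
The expressivity of the design as a whole is therefore determined by the scoring function.

Existing results on scoring functions are mostly of two kinds.
The first asks whether the predicted facts can be made closed under a rule pattern \citep{gutierrez,abboud}, which is different from computing the consequences of a program on a given input.
The second relates the dimension needed to store a given relation to its sign-rank \citep{afr,trouillon,badreddine}.
Closest to our work is a result from outside machine learning.
\citet{ehk} show that, on a subgraph-closed class of graphs, adjacency can be read from constant-size random labels exactly if the class has bounded arboricity, and all first-order queries can be read in this way exactly if the class has bounded expansion.
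This identifies the sparse classes on which \emph{every} query is easy.
It does not say whether a \emph{given} program is easy over a given schema, whose datasets are usually dense.
To our knowledge, the programs that can be faithful to a model with a scoring function have not been characterised.

\paragraph{Our Contribution}
We give such a characterisation for the full rule language of \citet{morris}, relative to any finite set of denial constraints (Theorem~\ref{thm:main}).
It uses a finite combinatorial object that we call an \emph{obstruction}.
If there is an obstruction, then no encoder expresses the program with any fixed scoring function from a class that contains the bilinear, translational and feed-forward ones.
Moreover, bilinear decoders need polynomially growing dimension, and arbitrary decoders need polynomially many bits per constant.
If there is no obstruction, then each prediction can be made by a constant number of equality tests between names stored with the two constants.
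This direction is our main technical result, and it yields one non-negative bilinear scoring function that is exact on datasets of every size.
Thus no growth rate lies between constant and polynomial dimension, and none of these scoring functions expresses a program that non-negative RESCAL does not.
The theorem also covers the weaker requirement that one program be sound and another complete.

We further show that expressibility is $\Pi_2^p$-complete (Theorem~\ref{thm:complexity}) and that every rational exponent in $(0,1)$ occurs as a growth rate of the dimension (Proposition~\ref{prop:exponents}).
For inequality-free programs under cardinality constraints, the characterisation becomes a condition on paths in rule bodies (Theorem~\ref{thm:keyed}).
Finally, for connected acyclic rules under functionality constraints, the encoder can be taken to be a monotonic max GNN with two identifying input features (Theorem~\ref{thm:gnn}).

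\section{Background}

\paragraph{Datalog}
We work over a finite signature of unary and binary predicates.
A \emph{dataset} $D$ is a finite set of facts, and $\con(D)$ is the set of constants occurring in it.
A \emph{rule} has the form $L_1\land\dots\land L_j\to H(x,y)$, where each $L_i$ is an atom or an inequality $z\not\approx z'$, and no constants occur.
The variables $x$ and $y$ may coincide, and need not occur in the body.
A \emph{(denial) constraint} has the same form with head $\bot$.
A \emph{match} of a rule or constraint in $D$ is a map from its variables to $\con(D)$ that makes its body true in $D$.
A \emph{program} $\cP$ is a finite set of rules, and $T_\cP(D)$ is the set of head facts obtained from all matches of its rules in $D$.
As in \citet{morris}, the rules are applied once.

Given a finite set $\Sigma$ of constraints, $D$ is \emph{consistent} if no member of $\Sigma$ has a match in $D$.
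Constraints can express functionality, cardinality bounds, disjointness, irreflexivity and asymmetry.
Taking $\Sigma=\emptyset$ allows all datasets.

\paragraph{Scoring Functions and Encoders}
A \emph{scoring function} $f$ of dimension $d$ has a threshold $t_f$ and assigns a real number $f(R,\bh,\bt)$ to each binary predicate $R$ and all $\bh,\bt\in\mathbb{R}^d$.
It is \emph{bilinear} if $f(R,\bh,\bt)=\bh^\top\mathbf{M}_R\bt$, and \emph{non-negative bilinear} if, in addition, no $\mathbf{M}_R$ has a negative entry.
It is \emph{monotonically increasing} if, on non-negative vectors, it is non-decreasing in every coordinate.

We call $f$ \emph{tame} if each set $\{(\bh,\bt)\mid f(R,\bh,\bt)\ge t_f\}$ is definable in an o-minimal expansion of the real field.
By \citet{wilkie}, this holds for every function built from real constants, arithmetic operations, comparisons, roots, $\exp$ and $\log$.
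In particular, RESCAL, DistMult, ComplEx and TransE are tame, as are feed-forward and convolutional networks with ReLU, sigmoid or tanh activations.
Some condition of this kind is needed, since a single real number can encode a whole dataset.

An \emph{encoder} of dimension $d$ is any function $e$ that assigns a vector $e(D,c)\in\mathbb{R}^d$ to each dataset $D$ and each $c\in\con(D)$.
It need not be monotonic, local, invariant or computable.
The \emph{model} $(e,f)$ outputs
\[
T_{e,f}(D)=\{R(c,c')\mid c,c'\in\con(D),\ f(R,e(D,c),e(D,c'))\ge t_f\}.
\]

\paragraph{Soundness and Completeness}
A \emph{specification} is a triple $\cS=(\Sigma,\cP,\cQ)$, consisting of a finite set of constraints and two programs, such that $T_\cP(D)\subseteq T_\cQ(D)$ for all consistent $D$.
A set $O$ of facts is \emph{correct} for $D$ if $T_\cP(D)\subseteq O\subseteq T_\cQ(D)$.
A model \emph{realises} $\cS$ if its output is correct for every consistent dataset.
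In other words, on consistent datasets $\cP$ is sound for the model and $\cQ$ is complete for it.
The main case is $\cP=\cQ$, where we say that the model \emph{expresses} $\cP$ under $\Sigma$.

Throughout, $s\ge2$ is an upper bound on the number of body atoms plus the number of variables of each rule and constraint in $\cS$.
We use two properties of matches.
\begin{enumerate}[label=(M\arabic*),leftmargin=1.3cm]
\item An injective homomorphism from $D$ to $D'$ sends matches in $D$ to matches in $D'$.
\item Every match in $D$ is a match in a subset of $D$ with at most $s$ facts.
\end{enumerate}
For (M2), take the images of the body atoms and, for each variable, one fact that mentions its value.

\paragraph{Growing Embeddings}
We also consider models that grow with the data.
Let $\dim_\cS(n)$ be the least $d\ge1$ such that, for each consistent $D$ with at most $n$ constants, some bilinear scoring function of dimension $d$ and some choice of vectors give a correct output.
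Here even the scoring function may depend on $D$.
One-hot vectors show that $\dim_\cS(n)\le n$.
Let $\bits_\cS(n)$ be the least $j$ for which there is a decoder, an arbitrary Boolean function of a predicate and two $j$-bit strings, such that each consistent $D$ with at most $n$ constants has an assignment of strings to its constants that gives a correct output.
This measure covers all scoring functions on finite-precision vectors.

\paragraph{Equality Schemes}
An \emph{equality scheme} of width $N$ assigns a tuple $\lambda(D,c)\in\mathbb{N}^N$ to each dataset $D$ and each $c\in\con(D)$.
It outputs $R(c,c')$ if a Boolean function, which depends only on $R$, is true on the results of the $N^2$ tests $\lambda(D,c)[i]=\lambda(D,c')[j]$.
It realises $\cS$ if this output is correct for every consistent dataset.
These are the equality-based labelling schemes of \citet{hwz} and \citet{chandoo}, stated for datasets.

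\section{Obstructions}

In this section, we define obstructions and show that they rule out small embeddings.
The idea is to take a small dataset on which $\cP$ derives a fact, and to place one copy of it on each edge of a bipartite graph.
We identify a bipartite graph with its set of edges, and write an edge as $uv$ with $u$ on the left and $v$ on the right.

\begin{definition}
A \emph{pattern} is a pair $(W,H(a,b))$, where $W$ is a dataset with at most $s$ facts and $H(a,b)\in T_\cP(W)$.
A \emph{gadget} $\gamma$ is a pattern together with sets $A,B\subseteq\con(W)$ such that $a\in A$ and $b\in B$.
For $z\in\con(W)$, a left vertex $u$ and a right vertex $v$, let
\[
z^{uv}=\begin{cases}
z & \text{if } z\in A\cap B,\\
(z,u) & \text{if } z\in A\setminus B,\\
(z,v) & \text{if } z\in B\setminus A,\\
(z,u,v) & \text{otherwise.}
\end{cases}
\]
Let $W^{uv}$ be the image of $W$ under $z\mapsto z^{uv}$.
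For a bipartite graph $G$, let $G[\gamma]=\bigcup_{uv\in G}W^{uv}$.
\end{definition}

Copies with the same left vertex share their $A$-part, and copies with the same right vertex share their $B$-part.
We therefore write $z_u$ for $z^{uv}$ when $z\in A$, and $z_v$ for $z^{uv}$ when $z\in B$.
By (M1), we have $H(a_u,b_v)\in T_\cP(G[\gamma])$ for each edge $uv\in G$.
A gadget is an obstruction if forests built from it are allowed, and no link of this form may be predicted between different trees.

\begin{definition}\label{def:obstruction}
A gadget $\gamma$ is an \emph{obstruction} for $\cS$ if the following hold for every bipartite forest $F$ with at most $s$ edges:
\begin{enumerate}[label=\textup{(O\arabic*)},leftmargin=1.3cm]
\item $F[\gamma]$ is consistent;
\item $H(a_u,b_v)\notin T_\cQ(F[\gamma])$ whenever $u$ and $v$ are a left and a right vertex in different components of $F$.
\end{enumerate}
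\end{definition}

Every obstruction has $a\notin B$ and $b\notin A$.
To see this, let $F$ consist of two disjoint edges $uv'$ and $u'v$.
If $a\in B$ then $a_u=a_{u'}$, and if $b\in A$ then $b_v=b_{v'}$.
In both cases $H(a_u,b_v)\in T_\cP(F[\gamma])$, so (O1) or (O2) fails.

For example, let $\cP=\cQ$ consist of rule~\eqref{eq:born}, and take $W=\{\mathit{bornIn}(a,z),\mathit{cityOf}(z,b)\}$, $A=\{a\}$ and $B=\{b\}$.
Then $G[\gamma]$ is $G$ with each edge subdivided, and $\gamma$ is an obstruction if $\Sigma=\emptyset$.
If $\Sigma$ makes both body predicates functional, then (O1) forces first $z\in A$ and then $b\in A$, so this pattern gives no obstruction.

Definition~\ref{def:obstruction} mentions only small forests, but it controls all graphs without short cycles.

\begin{lemma}\label{lem:girth}
Let $\gamma$ be an obstruction and $G$ a bipartite graph with no cycle of length at most $s$.
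Then $G[\gamma]$ is consistent, and $H(a_u,b_v)\notin T_\cQ(G[\gamma])$ for each left vertex $u$ and right vertex $v$ at distance greater than $s$ in $G$.
\end{lemma}

The proof is in Appendix~\ref{app:girth}.
Since graphs without short cycles can have polynomially large degree, we obtain the following lower bounds.

\begin{theorem}\label{thm:lower}
Suppose that $\cS$ has an obstruction.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=1cm]
\item Let $e$ be an encoder and $f$ a tame scoring function with $T_\cP(D)\subseteq T_{e,f}(D)$ for all consistent $D$.
Then there is $\varepsilon>0$ such that, for all large $m$, there are a consistent $D$ and a set of $m^2$ facts of which at least $\varepsilon m^2$ lie in $T_{e,f}(D)$ and only $O(m^{3/2})$ lie in $T_\cQ(D)$.
\item Both $\dim_\cS(n)$ and $\bits_\cS(n)$ are $\Omega(n^{1/(4s+4)})$.
\end{enumerate}
\end{theorem}

Part (a) says that if a model finds all the required links, then its precision on these candidate facts tends to zero.
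The theorem is proved in Appendix~\ref{app:lower}.
Part (a) uses a Ramsey-type property of tame relations, and part (b) uses the counting method of \citet{afr}.
Evaluating by ranking does not avoid these bounds for tame or bilinear functions, since a separate threshold for each query $R(c,?)$ can be stored in the vector of $c$.

\section{Equivalent Models}

In this section, we show that obstructions are the only reason why a specification can fail to be realisable in constant dimension.
We then study how hard they are to detect and which growth rates they can cause.

\paragraph{Constructing an Encoder}
The absence of obstructions is a property of the whole specification, and it does not make the data sparse.
For example, with $\Sigma=\emptyset$ the rule $R(x,z)\land R(y,z)\to H(x,y)$ has an obstruction.
Now add two rules that derive $H(x,y)$ whenever $x$, or respectively $y$, has two distinct $R$-successors.
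The first rule is still needed, and the datasets are still arbitrary.
But the program now has an equality scheme, in which each constant stores whether it has zero, one or more successors, and the name of the successor if there is exactly one.
The next theorem shows that a bounded set of relevant names can always be found.

\begin{theorem}\label{thm:upper}
If $\cS$ has no obstruction, then it is realised by an equality scheme whose tuples are computable in time polynomial in the size of the dataset.
\end{theorem}

The full proof is in Appendix~\ref{app:upper}.
Its use of small hitting sets goes back to the representative families of \citet{monien}, and its grouping of occurrences is related to the delta-system method of \citet{furedi}.
We need a grouping that covers every occurrence and that works from both ends of a link at once.

\begin{proof}[Proof sketch]
Consider all occurrences of a pattern $(W,H(a,b))$ in a consistent dataset $D$.
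For each occurrence we grow two sets, starting from $A=\{a\}$ and $B=\{b\}$.
In each round, we compare the occurrence with those whose sets have so far grown in the same way and that agree with it on $A$.
If a few constants meet all of them outside $A$, we add to $A$ the elements that the occurrence maps to these constants.
We treat $B$ in the same way.
Given the image of $a$, only boundedly many images of $A$ arise, and we store them as its \emph{left keys}.
The images of $B$ give \emph{right keys}.
We predict a link when a left key and a right key fit together.

Every occurrence supplies a fitting pair, so all of $T_\cP(D)$ is predicted.
For the other inclusion, observe that $A$ and $B$ can grow only a bounded number of times, so they stay constant for many consecutive rounds.
We read the keys from such a stretch.
Each round of the stretch lets us attach a fresh copy of $W$ along $A$ or along $B$.
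We can therefore embed into $D$ any small forest of gadgets rooted at the two fitting keys.
The gadget is not an obstruction, so some forest violates (O1) or (O2).
The former is impossible in $D$, and the latter shows that the predicted link lies in $T_\cQ(D)$.
\end{proof}

A constant number of equality tests can be simulated in constant sign-rank \citep{hhptz}.
We need a non-negative version of this fact, which is proved in Appendix~\ref{app:bilinear}.

\begin{lemma}\label{lem:bilinear}
For every equality scheme, there is a model with the same outputs whose scoring function is non-negative bilinear and whose encoder produces non-negative rational vectors.
The vectors are computable in polynomial time from the tuples of the scheme.
\end{lemma}

\paragraph{The Dichotomy}
We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
For every specification $\cS$, the following are equivalent:
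\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=1cm]
\item $\cS$ has no obstruction;
\item $\cS$ is realised by an equality scheme;
\item $\cS$ is realised by a polynomial-time encoder with non-negative vectors and a non-negative bilinear scoring function;
\item $\cS$ is realised by some encoder and some tame scoring function;
\item $\dim_\cS(n)\le n^{o(1)}$;
\item $\bits_\cS(n)\le n^{o(1)}$.
\end{enumerate}
If they hold, then $\dim_\cS(n)=O(1)$ and $\bits_\cS(n)=O(\log n)$.
Otherwise, both are $\Omega(n^{1/(4s+4)})$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:bilinear}, (1) implies (2) and (3).
Bilinear functions are tame, so (3) implies (4).
By Lemma~\ref{lem:bilinear}, (2) implies $\dim_\cS(n)=O(1)$, and hence (5).
The tuples of a scheme of width $N$ contain at most $Nn$ distinct numbers, which can be renamed to $1,\dots,Nn$.
So (2) implies $\bits_\cS(n)=O(\log n)$, and hence (6).
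If (1) fails, then Theorem~\ref{thm:lower} refutes (4), (5) and (6) and gives the stated bound.
\end{proof}

We call $\cS$ \emph{realisable} if these conditions hold, and we call $\cP$ \emph{expressible} under $\Sigma$ if $(\Sigma,\cP,\cP)$ is realisable.
For rule extraction, the theorem says that the programs without obstructions are exactly those that are faithful to some model with a tame scoring function.
It is specific to relations defined by rules.
Linear orders, for example, have constant sign-rank but no equality scheme \citep{hwz}.

\paragraph{Complexity and Growth Rates}
Condition (4) quantifies over all encoders, dimensions and scoring functions, whereas condition (1) is a finite test.
In the next theorem, which is proved in Appendix~\ref{app:complexity}, the signature is part of the input.

\begin{theorem}\label{thm:complexity}
Deciding whether a given specification is realisable is $\Pi_2^p$-complete.
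Hardness holds even if $\Sigma=\emptyset$ and $\cP=\cQ$.
\end{theorem}

The exponent in Theorem~\ref{thm:main} must depend on the specification.
This follows from the next proposition, which is proved in Appendix~\ref{app:exponents} using a theorem of \citet{bukh}.

\begin{proposition}\label{prop:exponents}
For every rational $\rho$ with $0<\rho<1$, there is a specification $\cS=(\Sigma,\cP,\cP)$ such that $\dim_\cS(n)=\Theta(n^\rho)$.
\end{proposition}

\section{Inequality-Free Programs}

In this section, we consider rules without inequalities, together with the constraints used to describe relations as one-to-one, many-to-one or one-to-many.
Here obstructions can be read from the rule bodies, and for connected acyclic rules and functional relations the encoder can be a GNN.

\paragraph{Keyed Rules}
A \emph{role} is a binary predicate or the inverse of one, where $R^-(x,y)$ stands for $R(y,x)$.
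A \emph{cardinality constraint} states, for a role $R$ and a number $j\ge1$, that no constant has $j+1$ distinct $R$-successors.
We then call $R$ \emph{bounded}.
If $j=1$, it is a \emph{functionality constraint}.

A \emph{homomorphism} between inequality-free rules is a map on variables that sends the body into the body and the head to the head.
An inequality-free program is \emph{reduced} if
\begin{enumerate}[label=(R\arabic*),leftmargin=1.3cm]
\item in each rule, every variable occurs in the body, and the body is consistent when read as a dataset;
\item there is no homomorphism from one of its rules to another;
\item every homomorphism from one of its rules to itself is bijective.
\end{enumerate}
Every inequality-free program is equivalent on consistent datasets to a reduced one.
First, for each head variable missing from a body, add an atom mentioning it in each possible way.
Next, replace each rule by all rules with consistent bodies that arise from it by identifying variables.
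Finally, minimise as in \citet{chandra}: replace a rule by its image under a non-bijective homomorphism to itself, or delete a rule to which another one maps, for as long as possible.

\begin{definition}
A variable $z$ of a rule is \emph{determined} by a variable $x$ if there are $z_0,\dots,z_j$ with $j\ge0$, $z_0=x$ and $z_j=z$ such that, for each $i<j$, the body contains $R(z_i,z_{i+1})$ for some bounded role $R$.
A rule with head $H(x,y)$ is \emph{keyed} if every undirected path from $x$ to $y$ in its body contains a variable, possibly an endpoint, that is determined by both $x$ and $y$.
\end{definition}

\begin{theorem}\label{thm:keyed}
Let $\Sigma$ be a set of cardinality constraints and $\cP$ a reduced inequality-free program.
Then $\cP$ is expressible under $\Sigma$ if and only if each of its rules is keyed.
If $\Sigma=\emptyset$ and some rule is not keyed, then $\dim_{(\Sigma,\cP,\cP)}(n)=\Theta(n)$.
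\end{theorem}

The proof is in Appendix~\ref{app:keyed}.
Without constraints, a rule is keyed exactly if its head variables are equal or disconnected.
So, apart from heads of the form $H(x,x)$, the disconnected bodies found by \citet{morris} are forced on inequality-free programs whatever the encoder.
A single hierarchy, symmetry, inversion, intersection or composition rule needs linear dimension.

With constraints, many natural connected rules become expressible.
Suppose that all body predicates are functional.
Then rule~\eqref{eq:born} is keyed by $y$, and $\mathit{mother}(x,z)\land\mathit{mother}(y,z)\to\mathit{sameMother}(x,y)$ is keyed by $z$.
In contrast, $\mathit{mother}(z,x)\land\mathit{father}(z,y)\to\mathit{coParent}(x,y)$ is not keyed, and needs polynomially growing dimension.

\paragraph{Monotonic Max GNNs}
We use the monotonic max GNNs of \citet{morris} with two changes.
Messages pass along inverse edges as well, and each constant $c$ has an \emph{identifier} $\iota(c)$, a unit vector in $\mathbb{R}_{\ge0}^2$ that no other constant has.
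Independent uniform points on the quarter circle are identifiers with probability one.
The initial vector $\mathbf{v}^c_0$ consists of $\iota(c)$ and the truth values of the unary predicates at $c$.
Layer $\ell$ computes
\[
\mathbf{v}^c_\ell=\relu\Bigl(\mathbf{b}_\ell+\mathbf{A}_\ell\mathbf{v}^c_{\ell-1}+\sum_{\text{roles }R}\mathbf{B}^R_\ell\max\{\mathbf{v}^{c'}_{\ell-1}\mid R(c,c')\in D\}\Bigr),
\]
where all matrices are non-negative, and the maximum is taken in each coordinate and is $0$ on the empty set.

A rule is \emph{connected acyclic} if it has no inequalities, all its variables occur in the body, and its binary body atoms form an undirected tree on these variables, without loops or parallel edges.
All path rules are of this kind.

\begin{theorem}\label{thm:gnn}
Let $\Sigma$ be a set of functionality constraints and $\cP$ a program of connected acyclic rules.
If $\cP$ is expressible under $\Sigma$, then there are a monotonic max GNN and a monotonically increasing scoring function that express $\cP$ under $\Sigma$ for every choice of identifiers.
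The scoring function is a maximum of non-negative bilinear functions.
\end{theorem}

The proof is in Appendix~\ref{app:gnn}, and sends the identifier of one key per rule to both head variables.
The identifiers cannot be dropped.
On two disjoint copies of a consistent rule body, an invariant encoder that predicts the head within one copy also predicts a link between the copies.

\section{Conclusion}

We characterised the Datalog programs with inequalities that a link predictor with a scoring function can express under denial constraints.
They are the programs without an obstruction, and this condition is decidable.
All of them can be expressed with a non-negative bilinear scoring function.
The other programs cannot be expressed with any fixed tame scoring function, and need polynomially many bits per constant with any decoder.
The answer depends on the schema as well as the rules: composition is inexpressible in general, but over functional relations a monotonic GNN with identifiers computes it exactly.

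Our results concern representation, and we make no claim about what training finds.
The general encoder is a polynomial-time algorithm and not a message-passing network, and our bound on its dimension is doubly exponential in the size of the specification.
Also, the theorem does not extend as stated to rules applied until a fixpoint is reached.
If $R$ and $R^-$ are functional, then a tame function can decode the transitive closure of $R$ from a component name, a position and a flag for cycles.
No equality scheme can do so, since these closures include all finite linear orders.
A characterisation for recursive programs remains open.

\appendix

\section{Tools}

\subsection{Tame Relations}

The following is Theorem~1.9 of \citet{cs}, specialised to o-minimal structures and finitely supported measures.
It extends results of \citet{apprs} and \citet{basu}.

\begin{theorem}\label{thm:seh}
Let $X\subseteq\mathbb{R}^d\times\mathbb{R}^d$ be definable in an o-minimal expansion of the real field.
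There is $\delta>0$ with the following property.
For all finite families $(\bh_u)_{u\in U}$ and $(\bt_v)_{v\in V}$ of vectors, not necessarily distinct, there are $U'\subseteq U$ and $V'\subseteq V$ with $|U'|\ge\delta|U|$ and $|V'|\ge\delta|V|$ such that $X$ contains either all or none of the pairs $(\bh_u,\bt_v)$ with $u\in U'$ and $v\in V'$.
\end{theorem}

\subsection{Sign Patterns}

\citet{warren} proves that $M$ real polynomials of degree at most $\Delta$ in $p\le M$ variables have at most $(4\mathrm{e}\Delta M/p)^p$ sign patterns in $\{-,+\}^M$.
We use a standard consequence.

\begin{lemma}\label{lem:shatter}
Let $|U|=|V|=m$, $E\subseteq U\times V$ and $d\ge1$.
Suppose that for each $E'\subseteq E$ there are $\bh_u,\bt_v\in\mathbb{R}^d$ and $\tau\in\mathbb{R}$ with $E'=\{uv\in E\mid\bh_u^\top\bt_v\ge\tau\}$.
Then $d\ge|E|/(24m)$.
\end{lemma}

\begin{proof}
By lowering $\tau$ slightly, we may assume that no $\bh_u^\top\bt_v$ equals $\tau$.
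The $|E|$ quadratic polynomials $\bh_u^\top\bt_v-\tau$ in $p=2md+1$ variables then have $2^{|E|}$ sign patterns.
If $\xi=|E|/p$ were at least $8$, Warren's bound would give $2^\xi\le8\mathrm{e}\xi$, which is false for such $\xi$.
Hence $|E|<8p\le24md$.
\end{proof}

The lemma applies to bilinear scoring functions, as $\mathbf{M}_R$ can be absorbed into the vectors $\bt_v$.

\subsection{Graphs without Short Cycles}

The next lemma follows from the deletion argument of \citet{erdos}.

\begin{lemma}\label{lem:random}
Let $\theta=1/(2s+2)$ and $0<\delta\le1$.
For all large $m$, there is a bipartite graph $G\subseteq U\times V$ with $|U|=|V|=m$ such that
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=1.3cm]
\item $G$ has no cycle of length at most $s+1$;
\item all degrees lie between $1$ and $2m^\theta$, and $|G|\ge m^{1+\theta}/3$;
\item there is an edge between any $U'\subseteq U$ and $V'\subseteq V$ of size at least $\delta m$.
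\end{enumerate}
\end{lemma}

\begin{proof}
Include each edge independently with probability $m^{\theta-1}$.
The following three events have probability tending to one.
First, all degrees lie in $[m^\theta/2,2m^\theta]$, by the Chernoff bound.
Second, all $U'$ and $V'$ as in (G3) span at least $\delta^2m^{1+\theta}/2$ edges, since this fails with probability at most $4^m\exp(-\delta^2m^{1+\theta}/8)$.
Third, there are at most $m$ cycles of length at most $s+1$, since their expected number is at most $s\,m^{\theta(s+1)}=s\sqrt m$.

Take a graph for which all three hold.
While it has a cycle of length at most $s+1$, delete an edge of that cycle.
This removes at most $m$ edges and isolates no vertex, so (G1)--(G3) hold for large $m$.
\end{proof}

\section{Full Proofs}

\subsection{Lemma \ref{lem:girth}}\label{app:girth}

\begin{proof}
By (M2), each match of a rule or constraint in $G[\gamma]$ is a match in $F[\gamma]$ for some $F\subseteq G$ with at most $s$ edges.
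Such an $F$ is a forest.
By (O1), no constraint has a match, so $G[\gamma]$ is consistent.

Suppose that the match is of a rule of $\cQ$ and derives $H(a_u,b_v)$.
Since $a\notin B$ and $b\notin A$, we have $a_u=(a,u)$ and $b_v=(b,v)$.
These constants occur in $F[\gamma]$, so $u$ and $v$ are vertices of $F$.
By (O2), they lie in the same component of $F$, and so have distance at most $s$ in $G$.
\end{proof}

\subsection{Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\gamma$ be an obstruction with pattern $(W,H(a,b))$.

\step{Part (a)}

Let $\delta$ be given by Theorem~\ref{thm:seh} for the relation $f(H,\bh,\bt)\ge t_f$.
Let $G$ be given by Lemma~\ref{lem:random}, and let $D=G[\gamma]$.
By Lemma~\ref{lem:girth}, $D$ is consistent.
Consider the $m^2$ distinct facts $H(a_u,b_v)$ with $u\in U$ and $v\in V$.

Apply Theorem~\ref{thm:seh} to the vectors $e(D,a_u)$ and $e(D,b_v)$ to obtain $U'$ and $V'$.
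By (G3), some edge $uv$ joins these sets, and $H(a_u,b_v)\in T_\cP(D)\subseteq T_{e,f}(D)$.
So the model predicts $H(a_u,b_v)$ for all $u\in U'$ and $v\in V'$, which gives at least $\delta^2m^2$ facts.
By Lemma~\ref{lem:girth}, $H(a_u,b_v)\in T_\cQ(D)$ only if $u$ and $v$ have distance at most $s$.
By (G2), there are at most $m\cdot s(2m^\theta)^s=O(m^{3/2})$ such pairs.

\step{Part (b)}

Let $m=\lfloor\sqrt n\rfloor$, and take $G$ from Lemma~\ref{lem:random} with $\delta=1$.
For large $n$, the dataset $G[\gamma]$ has at most $2s|G|\le4s\,m^{1+\theta}\le n$ constants.
Choose $G_0\subseteq G$ with at most $2m$ edges that covers all vertices, and let $E=G\setminus G_0$.
Then $|E|=\Omega(m^{1+\theta})$.

For $E'\subseteq E$, the dataset $D_{E'}=(G_0\cup E')[\gamma]$ is consistent by Lemma~\ref{lem:girth}, and it contains all constants $a_u$ and $b_v$.
If $uv\in E'$, then $H(a_u,b_v)\in T_\cP(D_{E'})$.
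If $uv\in E\setminus E'$, then by (G1) the distance from $u$ to $v$ in $G_0\cup E'$ exceeds $s$, so $H(a_u,b_v)\notin T_\cQ(D_{E'})$.
Thus every output $O$ that is correct for $D_{E'}$ satisfies
\[
E'=\{uv\in E\mid H(a_u,b_v)\in O\}.
\]
Lemma~\ref{lem:shatter} now gives $\dim_\cS(n)\ge|E|/(24m)$.
For a fixed decoder, the strings of the $2m$ constants $a_u$ and $b_v$ determine $E'$, so $\bits_\cS(n)\ge|E|/(2m)$.
Both bounds are $\Omega(m^\theta)=\Omega(n^{1/(4s+4)})$.
\end{proof}

\subsection{Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $k=2s$.
Every pattern has at most $k$ constants, and there are finitely many patterns up to renaming.
Fix one representative of each.
Let $D$ be a consistent dataset; on other datasets the tuples may be arbitrary.
We treat each pattern $(W,H(a,b))$ separately and write $C=\con(W)$.
An \emph{occurrence} is an injective homomorphism $w$ from $W$ to $D$.

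\step{Free Maps and Blockers}

Let $\cO$ be a set of occurrences, $I\subseteq C$ and $\alpha:I\to\con(D)$.
We say that $\alpha$ is \emph{free in} $\cO$ if, for every $Z\subseteq\con(D)$ with $|Z|\le k^2$, some $w\in\cO$ extends $\alpha$ and satisfies $w(C\setminus I)\cap Z=\emptyset$.
If $\alpha$ is not free in $\cO$, its \emph{blocker} $Z(\cO,\alpha)$ is the lexicographically first $Z$ for which no such $w$ exists.
The blocker depends only on $\cO$ and $\alpha$, and every $w\in\cO$ extending $\alpha$ maps some element of $C\setminus I$ into it.

\step{Histories}

For all occurrences $w$ simultaneously, we define $A_i(w),B_i(w)\subseteq C$ for $0\le i\le2k^2$.
Let $A_0(w)=\{a\}$ and $B_0(w)=\{b\}$.
Once the sets with index at most $i$ are defined, let
\[
\cO_i(w)=\{w'\mid A_j(w')=A_j(w)\text{ and }B_j(w')=B_j(w)\text{ for all }j\le i\}.
\]
With $\alpha=w|_{A_i(w)}$, put
\[
A_{i+1}(w)=\begin{cases}
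A_i(w) & \text{if $\alpha$ is free in $\cO_i(w)$,}\\
A_i(w)\cup w^{-1}\bigl(Z(\cO_i(w),\alpha)\bigr) & \text{otherwise.}
\end{cases}
\]
Define $B_{i+1}(w)$ in the same way from $w|_{B_i(w)}$ and $\cO_i(w)$.
Since $w\in\cO_i(w)$ extends $\alpha$, the second case adds at least one element.
Therefore
\begin{equation}\label{eq:stable}
A_{i+1}(w)=A_i(w)\quad\text{if and only if}\quad w|_{A_i(w)}\text{ is free in }\cO_i(w),
\end{equation}
and likewise for $B$.

The \emph{history} of $w$ is the sequence $\eta=(A_i,B_i)_{0\le i\le2k^2}$ of its sets.
The number $|A_i|+|B_i|$ is non-decreasing and lies between $2$ and $2k$.
So it takes the same value at two consecutive members of the $2k+1$ indices $0,k,2k,\dots,2k^2$.
Let $i_\eta$ be the least index such that $(A_i,B_i)$ is constant for $i_\eta\le i\le i_\eta+k$, and let $(A_\eta,B_\eta)$ be this constant value.

\step{Keys}

For a history $\eta$ and $c\in\con(D)$, the \emph{left $\eta$-keys} of $c$ are the maps $w|_{A_\eta}$, where $w$ has history $\eta$ and $w(a)=c$.
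The \emph{right $\eta$-keys} of $c$ are the maps $w|_{B_\eta}$, where $w$ has history $\eta$ and $w(b)=c$.

Each constant $c$ has at most $k^{2k}$ left $\eta$-keys.
To prove this, we show by induction on $i$ that the occurrences $w$ with history $\eta$ and $w(a)=c$ have at most $(k^2)^{|A_i|-1}$ distinct restrictions to $A_i$.
This holds for $i=0$, and the step is trivial if $A_{i+1}=A_i$.
Otherwise, note that all these occurrences have the same set $\cO_i(w)$.
So the blocker used in round $i$ is determined by $w|_{A_i}$.
Each element of $A_{i+1}\setminus A_i$ is mapped into this blocker, and so has at most $k^2$ possible images.
This completes the induction.
The same bound holds for right keys.

A left $\eta$-key $\alpha$ and a right $\eta$-key $\beta$ \emph{fit} if $\alpha\cup\beta$ is an injective function on $A_\eta\cup B_\eta$.
We output $H(c,c')$ if, for some pattern with head predicate $H$ and some history $\eta$, a left $\eta$-key of $c$ fits a right $\eta$-key of $c'$.

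\step{The Equality Scheme}

The possible histories form a finite set that does not depend on $D$.
For each pattern and history, reserve $k^{2k}$ left slots and $k^{2k}$ right slots in $\lambda(D,c)$.
A slot holds a flag and the values of one key of $c$, with constants written as numbers.
The flag is $1$ in a used slot, $0$ in an unused left slot, and $2$ in an unused right slot.

Keys are injective.
So a left and a right slot for the same pattern and history hold fitting keys $\alpha$ and $\beta$ exactly if their flags are equal, $\alpha(z)=\beta(z)$ for all $z\in A_\eta\cap B_\eta$, and $\alpha(z)\ne\beta(z')$ for all $z\in A_\eta\setminus B_\eta$ and $z'\in B_\eta\setminus A_\eta$.
Our output is thus that of an equality scheme whose width depends only on $\cS$.
If $D$ has $n$ constants, there are at most $n^k$ occurrences of each pattern and at most $(n+1)^{k^2}$ candidate blockers.
Hence the tuples are computable in polynomial time.

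\step{Soundness of $\cP$}

Let $H(c,c')\in T_\cP(D)$.
By (M2), some pattern $(W,H(a,b))$ has an occurrence $w$ with $w(a)=c$ and $w(b)=c'$.
Let $\eta$ be its history.
The keys $w|_{A_\eta}$ and $w|_{B_\eta}$ fit, so $H(c,c')$ is output.

\step{Completeness of $\cQ$: Setup}

Suppose that $H(c,c')$ is output because of fitting keys $\alpha=w|_A$ and $\beta=w'|_B$.
Here $w$ and $w'$ have the same history $\eta$, $A=A_\eta$, $B=B_\eta$, $\alpha(a)=c$ and $\beta(b)=c'$.
For $0\le j\le k$, let $\mathcal{G}_j=\cO_{i_\eta+j}(w)$.
Then
\[
\mathcal{G}_0\supseteq\mathcal{G}_1\supseteq\dots\supseteq\mathcal{G}_k\supseteq\{w,w'\}.
\]
Let $1\le j\le k$ and $g\in\mathcal{G}_j$.
The sets of $g$ equal $(A,B)$ at both indices $i_\eta+j-1$ and $i_\eta+j$, and $\cO_{i_\eta+j-1}(g)=\mathcal{G}_{j-1}$.
So \eqref{eq:stable} gives:
\begin{equation}\label{eq:free}
\text{if $1\le j\le k$ and $g\in\mathcal{G}_j$, then $g|_A$ and $g|_B$ are free in $\mathcal{G}_{j-1}$.}
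\end{equation}

Let $\gamma$ be the gadget formed by the pattern and the sets $A$ and $B$.
It is not an obstruction, so some forest $F$ with at most $s$ edges violates (O1) or (O2).
If $F$ violates (O2), let $u$ and $v$ be vertices that witness this.
Otherwise, let $u$ be a new left vertex and $v$ a new right vertex.
For each component of $F$ that contains neither $u$ nor $v$, add an edge from $u$ to a right vertex of that component.
The result is a forest $F'\supseteq F$ with at most $2s=k$ edges, in which every vertex is connected to exactly one of the roots $u$ and $v$.

List the edges of $F'$ so that each has exactly one endpoint that is a root or lies on an earlier edge.
After $j$ steps, call a vertex \emph{reached} if it is a root or lies on one of the first $j$ edges.

\step{Completeness of $\cQ$: Embedding the Forest}

We build a map $\phi$ into $\con(D)$, one edge at a time.
After $j$ steps, its domain consists of the constants $z^{uv}$ with $z\in A\cup B$ and the constants of the copies of $W$ on the first $j$ edges.
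We maintain three properties:
\begin{enumerate}[label=(\roman*),leftmargin=1cm]
\item $\phi$ is injective and maps the copies of $W$ on the first $j$ edges into $D$;
\item for each reached left vertex $u'$, the map $z\mapsto\phi(z_{u'})$ on $A$ is the restriction of a member of $\mathcal{G}_{k-j}$;
\item for each reached right vertex $v'$, the map $z\mapsto\phi(z_{v'})$ on $B$ is the restriction of a member of $\mathcal{G}_{k-j}$.
\end{enumerate}

For $j=0$, let $\phi(z^{uv})=(\alpha\cup\beta)(z)$ for $z\in A\cup B$.
This map is injective because the keys fit, and $w$ and $w'$ witness (ii) and (iii).

Suppose that $j<k$ steps have been made and that the next edge is $u'v'$.
Assume that $u'$ is reached and $v'$ is not; the other case is symmetric, with $B$ in place of $A$.
Let $Z$ be the current image of $\phi$, so that $|Z|\le(j+1)k\le k^2$.
By (ii) and \eqref{eq:free}, the map $z\mapsto\phi(z_{u'})$ on $A$ is free in $\mathcal{G}_{k-j-1}$.
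So it has an extension $g\in\mathcal{G}_{k-j-1}$ with $g(C\setminus A)\cap Z=\emptyset$.

For $z\in C\setminus A$, the constant $z^{u'v'}$ contains $v'$ and is therefore not yet in the domain of $\phi$.
Put $\phi(z^{u'v'})=g(z)$ for these $z$.
The extended map is injective, since $g$ is injective and the new values avoid $Z$.
It maps $W^{u'v'}$ onto $g(W)\subseteq D$, so (i) holds.
The occurrence $g$ witnesses (iii) for $v'$.
For all other reached vertices, (ii) and (iii) persist because $\mathcal{G}_{k-j}\subseteq\mathcal{G}_{k-j-1}$.

\step{Conclusion}

After the last step, $\phi$ restricts to an injective homomorphism from $F[\gamma]$ to $D$.
Since $D$ is consistent, (M1) shows that $F[\gamma]$ is consistent.
So $F$ violates (O2), and $H(a_u,b_v)\in T_\cQ(F[\gamma])$.
As $\phi(a_u)=c$ and $\phi(b_v)=c'$, another application of (M1) gives $H(c,c')\in T_\cQ(D)$.
\end{proof}

\subsection{Lemma \ref{lem:bilinear}}\label{app:bilinear}

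\begin{proof}
Let the scheme have width $N$, let $D$ have $n\ge1$ constants, and rename the entries of its tuples so that they lie in $J=\{1,\dots,Nn\}$.

We claim that, for each Boolean function of $r$ tests of the form $\mathbf{x}[i]=\mathbf{y}[j]$, there is an integer polynomial $p(\mathbf{x},\mathbf{y})$ of degree at most $2r$ that, on $J^{2N}$, is positive where the function is true and negative where it is false.
For $r=0$, take $p=\pm1$.
For the induction step, let $p_1$ and $p_0$ be polynomials for the functions obtained by setting one test $\mathbf{x}[i]=\mathbf{y}[j]$ to true and to false.
Let
\[
p=p_1+\kappa\,(\mathbf{x}[i]-\mathbf{y}[j])^2p_0,
\]
where $\kappa$ is one more than the maximum of $|p_1|$ on $J^{2N}$.
If the test is true, then $p=p_1$.
If it is false, the second term has absolute value at least $\kappa$, so $p$ has the sign of $p_0$.
This proves the claim.
For fixed $N$ and $r$, the coefficients have $O(\log n)$ bits and are computable in polynomial time.

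Let $p_R$ be the polynomial for the predicate $R$.
For a constant $c$, let $\mathbf{m}(c)$ list the values at $\lambda(D,c)$ of all monomials in $N$ variables of degree at most $2N^2$.
Let $\mathbf{g}_R(c)$ list the corresponding coefficients of $p_R(\lambda(D,c),\cdot)$; this vector is non-zero.
With $\mathbf{1}$ the all-ones vector, define the non-negative vectors
\[
\bt(c)=\frac{\mathbf{m}(c)}{\|\mathbf{m}(c)\|_1},\qquad
\bh_R(c)=\mathbf{1}+\frac{\mathbf{g}_R(c)}{\|\mathbf{g}_R(c)\|_\infty}.
\]
Then
\[
\bh_R(c)^\top\bt(c')=1+\frac{p_R(\lambda(D,c),\lambda(D,c'))}{\|\mathbf{g}_R(c)\|_\infty\,\|\mathbf{m}(c')\|_1},
\]
which is at least $1$ exactly if the scheme outputs $R(c,c')$.
Let $e(D,c)$ be the concatenation of $\bt(c)$ and all $\bh_R(c)$.
Let $\mathbf{M}_R$ be the $0/1$ matrix that pairs the block $\bh_R$ with the block $\bt$, and let the threshold be $1$.
The dimension and the matrices do not depend on $D$.
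\end{proof}

\subsection{Theorem \ref{thm:complexity}}\label{app:complexity}

\begin{proof}
We may take $s$ linear in the size of the input.
To test for an obstruction, guess a gadget together with a match witnessing $H(a,b)\in T_\cP(W)$.
Then check, for all forests $F$ with at most $s$ edges and all maps from the variables of a rule or constraint to $\con(F[\gamma])$, that the map does not witness a violation of (O1) or (O2).
All these objects have polynomial size.
So the existence of an obstruction is in $\Sigma_2^p$, and realisability is in $\Pi_2^p$.

For hardness, we use an inequality to simulate a universal choice, as \citet{meyden} does for query containment.
Let $\Phi=\forall v_1\dots v_p\,\exists v_{p+1}\dots v_q\,\psi$, where $\psi$ is in 3-CNF and every variable occurs in it.
Below, $C$ ranges over the clauses of $\psi$, and $\sigma$ ranges over the $0/1$ assignments to the variables of $C$ that satisfy $C$.
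Define
\begin{align*}
\varphi_1&=T(t_0)\land T(t_1)\land t_0\not\approx t_1\land\bigwedge_{i\le p}X_i(z_i)\land\bigwedge_{C,\sigma}\ \bigwedge_{v_i\text{ in }C}S_{C,i}(w_{C,\sigma},t_{\sigma(v_i)}),\\
\varphi_2&=\bigwedge_{i\le p}\bigl(X_i(z_i)\land z_i\not\approx v_i\bigr)\land\bigwedge_{C}\ \bigwedge_{v_i\text{ in }C}S_{C,i}(w_C,v_i),
\end{align*}
where all terms are variables.
Let $\cP$ consist of $R(x,y)\land\varphi_1\to H(x,y)$ and $\varphi_2\to H(x,y)$.

Suppose that $\Phi$ is true, and let $\mu$ be a match of $\varphi_1$ in some dataset.
Since $\mu(t_0)\ne\mu(t_1)$, for each $i\le p$ we can choose $\tau(v_i)\in\{0,1\}$ with $\mu(t_{\tau(v_i)})\ne\mu(z_i)$.
Extend $\tau$ to an assignment that satisfies $\psi$.
Sending $z_i$ to $\mu(z_i)$, $v_i$ to $\mu(t_{\tau(v_i)})$ and $w_C$ to $\mu(w_{C,\tau|_C})$ gives a match of $\varphi_2$.
So $T_\cP(D)$ consists of all $H$-facts over $\con(D)$ if $\varphi_2$ has a match in $D$, and is empty otherwise.
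A bilinear model of dimension one expresses this.

Suppose that $\Phi$ is false, and let $\tau$ be an assignment to $v_1,\dots,v_p$ with no satisfying extension.
Let $D_0$ consist of the atoms of $\varphi_1$, with each $t_j$ replaced by the constant $j$, each $z_i$ by $1-\tau(v_i)$, and the $w_{C,\sigma}$ by distinct new constants.
Then $\varphi_1$ has a match in $D_0$.
A match of $\varphi_2$ would send each $v_i$ into $\{0,1\}$, satisfy every clause and extend $\tau$, so none exists.
Now add $2m$ new constants, a $T$-fact for each, and any set of $R$-facts from the first $m$ of them to the others.
There is still no match of $\varphi_2$, as each of its variables occurs in an $X_i$- or $S_{C,i}$-atom.
So $\cP$ derives exactly the $H$-copies of the $R$-facts.
By Lemma~\ref{lem:shatter}, the required dimension is unbounded, and by Theorem~\ref{thm:main}, $\cP$ is not expressible.
\end{proof}

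\subsection{Proposition \ref{prop:exponents}}\label{app:exponents}

\begin{proof}
\citet{bukh} show that there is a finite family $\mathcal{H}$ of graphs such that the largest number of edges of an $n$-vertex graph with no subgraph in $\mathcal{H}$ is $\Theta(n^{1+\rho})$.
Use binary predicates $R$ and $H$ and one unary predicate.
Let $\cP=\{R(x,y)\to H(x,y)\}$.
Let $\Sigma$ forbid $R$-loops and, using inequalities between all variables, every orientation of a member of $\mathcal{H}$ by $R$-atoms.

For the lower bound, orient an extremal graph on $n$ constants and add a unary fact for each constant.
Deleting any set of $R$-facts leaves a consistent dataset with the same constants.
So Lemma~\ref{lem:shatter} gives $\dim_\cS(n)=\Omega(n^\rho)$.

For the upper bound, we adapt the polynomial representation of \citet{afr}.
Let $D$ be consistent with at most $n$ constants.
Every non-empty subgraph of its undirected $R$-graph has a vertex of degree at most $\Delta$, for some $\Delta=O(n^\rho)$.
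So we can number the constants $1,2,\dots$ such that each has at most $\Delta$ smaller neighbours.
Let
\[
p_i(X)=\frac12-\prod_{j<i,\ R(i,j)\in D}(X-j)^2,\qquad
q_j(X)=\frac12-\prod_{i<j,\ R(i,j)\in D}(X-i)^2.
\]
For large $\kappa$, the number $\kappa^ip_i(j)+\kappa^jq_j(i)$ has the sign of $p_i(j)$ if $i>j$, has the sign of $q_j(i)$ if $i<j$, and is negative if $i=j$.
So it is positive exactly if $R(i,j)\in D$.
It is the inner product of a vector depending on $i$ and a vector depending on $j$, both of dimension $2(2\Delta+1)$.
Concatenate the two vectors of each constant, let $\mathbf{M}_H$ pair the two blocks, let $\mathbf{M}_R=0$, and choose a small positive threshold.
This gives $\dim_\cS(n)=O(n^\rho)$.
\end{proof}

\subsection{Theorem \ref{thm:keyed}}\label{app:keyed}

\begin{proof}
For a rule with head $H(x,y)$, let $A$ and $B$ be the sets of variables determined by $x$ and by $y$, and let $K=A\cap B$.

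\step{Backward Direction}

Assume that all rules are keyed, and fix one of them and a consistent dataset.
The left keys of a constant $c$ are the restrictions to $K$ of the matches with $x\mapsto c$.
Its right keys are the restrictions to $K$ of the matches with $y\mapsto c$.
Each variable in $K$ is reached from $x$, and from $y$, along bounded roles.
So the number of keys of $c$ is bounded independently of the dataset.

If the rule derives $H(c,c')$, then a left key of $c$ equals a right key of $c'$.
Conversely, let $\mu$ and $\mu'$ be matches that agree on $K$, with $\mu(x)=c$ and $\mu'(y)=c'$.
Let $X$ be the set of variables reachable from $x$ by an undirected path that avoids $K$, so $X=\emptyset$ if $x\in K$.
Since the rule is keyed, $y\notin X$.
Every atom with a variable in $X$ has all its variables in $X\cup K$.
Hence the map that equals $\mu$ on $X$ and $\mu'$ elsewhere is a match, and it derives $H(c,c')$.
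Storing the keys of all rules in slots, as in Appendix~\ref{app:upper}, gives an equality scheme for $\cP$.

\step{Forward Direction}

Assume that $r\in\cP$ is not keyed.
Let $W$ be its body, read as a dataset, and let $\gamma$ be the gadget formed by $(W,H(x,y))$, $A$ and $B$.
We show that $\gamma$ is an obstruction.
Let $F$ be a bipartite forest, and let $\pi:F[\gamma]\to W$ be the homomorphism $z^{uv}\mapsto z$.

Let $R$ be a bounded role and $R(z,\bar z)\in W$.
Then $z\in A$ implies $\bar z\in A$, and $z\in B$ implies $\bar z\in B$.
So $\bar z^{uv}$ is determined by $z^{uv}$ and $\bar z$.
Hence $\pi$ is injective on the $R$-successors of each constant of $F[\gamma]$.
Since $W$ is consistent by (R1), so is $F[\gamma]$.
This proves (O1).

Let $\mu$ be a match of a rule $r'\in\cP$ in $F[\gamma]$ that derives $H(x_u,y_v)$.
Then $\pi\circ\mu$ is a homomorphism from $r'$ to $r$.
By (R2) and (R3), $r'=r$ and $\pi\circ\mu$ is a bijection that fixes $x$ and $y$.
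It maps $K$ into $K$, and so it also maps the other variables outside $K$.
Take a path from $x$ to $y$ in $W$ that avoids $K$.
Its image under $\mu$ is a walk from $x_u$ to $y_v$ in which every constant has the form $(z,u')$, $(z,v')$ or $(z,u',v')$, and so belongs to a unique component of $F$.
Two such constants in a common fact belong to the same component.
Hence $u$ and $v$ lie in the same component, which proves (O2).

\step{Linear Dimension}

Let $\Sigma=\emptyset$, and let $r\in\cP$ be a rule that is not keyed.
Then its head variables $x$ and $y$ are distinct and joined by a simple path in its body $W$.
This time, let $\gamma$ be the gadget with $A=\con(W)\setminus\{y\}$ and $B=\{y\}$.
Let $G$ be any bipartite graph, and let $\mu$ be a match in $G[\gamma]$ that derives $H(x_u,y_v)$.

As above, $\mu$ is a match of $r$, and $\pi\circ\mu$ is a bijection that fixes $y$.
So $\mu$ sends each variable of the path other than $y$ to a constant of the form $(z,u')$.
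Consecutive constants of this form have the same $u'$, so $u'=u$ throughout.
The last atom of the path is sent to a fact containing both a constant $(z,u)$ and $(y,v)$, so $uv\in G$.
Thus $H(x_u,y_v)\in T_\cP(G[\gamma])$ if and only if $uv\in G$.

If $G$ has $m$ vertices on each side, then $G[\gamma]$ has at most $sm$ constants.
Let $G$ range over the graphs that contain a fixed perfect matching, and apply Lemma~\ref{lem:shatter} to the remaining $m^2-m$ pairs.
This shows that dimension at least $(m-1)/24$ is needed for $sm$ constants.
Dimension $n$ always suffices for $n$ constants, so the claim follows.
\end{proof}

\subsection{Theorem \ref{thm:gnn}}\label{app:gnn}

\begin{proof}
We first make $\cP$ reduced while keeping its rules connected acyclic.
As long as a body contains $R(z,z_1)$ and $R(z,z_2)$ with $R$ functional and $z_1\ne z_2$, identify $z_1$ with $z_2$.
This does not change the consequences on consistent datasets.
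It folds two edges of a tree into one, and it ends with a consistent body.
The image of a body under a homomorphism to itself is a subtree, so minimisation also preserves the shape of the rules.

By Theorem~\ref{thm:keyed}, each rule $r$ with head $H(x,y)$ now has a variable $z_r$ on the path from $x$ to $y$ that is determined by both.
In a consistent dataset, all matches $\mu$ of $r$ with $\mu(x)=c$ agree on $z_r$.
Let $\bh_r(c)=\iota(\mu(z_r))$ if such a match exists, and $\bh_r(c)=\mathbf{0}$ otherwise.
Define $\bt_r(c)$ in the same way from the matches with $\mu(y)=c$.
Two matches that agree on $z_r$ can be combined as in Appendix~\ref{app:keyed}, with $\{z_r\}$ in place of $K$.
Since identifiers are distinct unit vectors, $r$ derives $H(c,c')$ if and only if $\bh_r(c)^\top\bt_r(c')\ge1$.
We take the score for $H$ to be the maximum of these inner products over the rules with head predicate $H$, or $0$ if there are none, and we take threshold $1$.

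It remains to compute $\bh_r(c)[i]$ for $i\in\{1,2\}$ with a monotonic max GNN; the case of $\bt_r$ is symmetric.
Root the body of $r$ at $x$.
For a variable $p$, consider the matches $\mu$ of the subtree at $p$ with $\mu(p)=c$.
Give such a match the value $\iota(\mu(z_r))[i]$ if $z_r$ lies in the subtree, and the value $1$ otherwise.
Let $g_p(c)$ be the largest value, or $0$ if there is no match.
Then $g_x(c)=\bh_r(c)[i]$.

The subtrees below $p$ are matched independently, so $g_p(c)$ is the product of the following factors:
\begin{enumerate}[leftmargin=1cm]
\item the truth value at $c$ of each unary atom on $p$;
\item $\iota(c)[i]$, if $p=z_r$;
\item $\max\{g_{p'}(c')\mid R(c,c')\in D\}$, for each child $p'$ of $p$ attached by an atom $R(p,p')$, where $R$ is a role.
\end{enumerate}
All factors lie in $[0,1]$, and all but at most one lie in $\{0,1\}$.
For such factors $\xi_1,\dots,\xi_j$, we have
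\[
\xi_1\cdots\xi_j=\relu\bigl(\xi_1+\dots+\xi_j-(j-1)\bigr).
\]
The right-hand side is one coordinate of a monotonic max layer.
Let every layer copy the initial features and evaluate these expressions for all rules, both roots, both values of $i$ and all $p$.
In the first layer, omit the summands of the third kind.
By induction on $\ell$, after layer $\ell$ the coordinate for $p$ equals $g_p(c)$ whenever the subtree at $p$ has height less than $\ell$.
So $s$ layers suffice, and no weight depends on the identifiers.
\end{proof}

\end{document}
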